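# How large can direct correlations be in a network of variables?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded measure of direct correlation has to be read against the largest value it could have taken. For the Jensen–Shannon regularized conditional mutual information of three variables, Wu and Wu gave this value in closed form. We determine which upper bounds occur when any finite number of variables, with finite alphabets of any size, is allowed. The suprema of rational linear combinations of the regularized measures are exactly the nonnegative limits of computable nondecreasing sequences of rationals. In particular, one fixed combination has a supremum that is not a computable number. Given the prior knowledge that finitely many direct correlations vanish and one correlation is below $2/3$, the joint range of $r$ other correlations can be the closure of any effectively open subset of $[0,1]^r$, with the origin added. This range grows by at most $C\sqrt\epsilon$ when the vanishing correlations may be as large as $\epsilon$, where $C$ is an absolute constant. The main tool is a rigidity theorem: variables that nearly satisfy an explicit list of conditional independences are close to exact quotients of a finite abelian group, with an error that does not depend on the alphabets.

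## I. Introduction

Data rarely come with only three variables. In a gene network or a social survey one computes many direct correlations, each adjusted for a different set of covariates, and one often knows beforehand that some of them are absent or weak. To judge whether the others are large, one needs to know how large they could have been.

The standard nonlinear measure of direct correlation is the conditional mutual information (CMI), and the part mutual information (PMI) [2] is a widely used variant. Both are unbounded. Wu and Wu [1] regularized these measures with the square root of the Jensen–Shannon (JS) divergence [3, 4], and argued that each regularized value should be compared with its achievable upper bound. For one measure of three variables they obtained, partly by numerical optimization, simple closed forms in the alphabet sizes. They also stressed that a faithful analysis needs a prior influence framework. This raises the question studied here: what are the achievable upper bounds once several direct correlations, or a prior framework, are taken into account?

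For the CMI itself the corresponding question has a long history. The closure of the set of entropy vectors is a convex cone [5] that is not polyhedral [6]. Li encoded Diophantine equations in alphabet sizes by exact independence conditions [7], and implication between such conditions is undecidable [8, 9]. So are membership in the closed cone [10] and, by recent work, validity of linear information inequalities [11, 12]. The closest result to ours is Ref. [13]. It obtains the positive limits of computable increasing sequences as optimal constants in entropy inequalities, and finds a noncomputable maximum at unit joint entropy under additional constraints. It leaves open whether the normalized maxima without constraints are computable.

Two obstacles prevent these results from carrying over to the regularized measures. First, the JS divergence has no chain rule and saturates at $1$, so it cannot resolve a few bits of difference between two large entropies. Second, a maximizing distribution is free to violate every independence condition slightly, and on a large alphabet even a slight violation destroys exact counting. We overcome both by showing that suitable conditions force an exact algebraic structure even when they hold only up to a small fixed error.

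This leads to a complete description of the achievable upper bounds of the regularized CMI, with and without a prior framework, when the number of variables and the alphabet sizes are unrestricted (Sec. III). The rigidity theorem is stated in Sec. IV, other measures are discussed in Sec. V, and the proofs are in the Appendix.

## II. Direct correlation among many variables

Let $X_1,\dots,X_n$ have finite alphabets and joint distribution $p$. A *statement* is a triple $s=(X_i,X_j|X_S)$ with $i\ne j$ and $i,j\notin S$. It is *unconditional* if $S$ is empty. To it belong the original distribution and the distribution with the direct correlation removed,
$$P_s=p(x_i,x_j,x_S),\qquad Q_s=p(x_i|x_S)\,p(x_j|x_S)\,p(x_S).$$
The regularized CMI of Ref. [1] is
$$\hat{\mathcal C}_s=\sqrt{D_{JS}(P_s\|Q_s)},\qquad D_{JS}(P\|Q)=H\Big(\frac{P+Q}2\Big)-\frac{H(P)+H(Q)}2,$$
with entropies in bits. For an unconditional statement it is the regularized mutual information.

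We say that a pair $(P,Q)$ has *overlap* $c$ if $Q=cP+(1-c)P^\perp$, where $P^\perp$ and $P$ have disjoint supports. By Lemma 2 of Ref. [1], such a pair satisfies
$$\sqrt{D_{JS}(P\|Q)}=\rho(c),\qquad \rho(c)^2=\varphi(c)=H_2\Big(\frac{1+c}2\Big)-\frac12H_2(c),\tag{1}$$
where $H_2$ is the binary entropy. The function $\rho$ is continuous and strictly decreasing from $\rho(0)=1$ to $\rho(1)=0$, with $\rho(1/2)\approx0.558$ and $\rho(1/4)\approx0.741$.

A *framework* is a finite list of conditions of two kinds: $\hat{\mathcal C}_s=0$ (the correlation is *absent*), or $\hat{\mathcal C}_s<b$ with $b$ a positive rational (it is *weak*). Given target statements $\tau_1,\dots,\tau_r$, their *range* is the closure of the set of vectors $(\hat{\mathcal C}_{\tau_1},\dots,\hat{\mathcal C}_{\tau_r})$ over all distributions, on all finite alphabets, that obey the framework. Their *trade-off region* consists of the points of $[0,1]^r$ lying coordinatewise below some point of the range. For $r=1$ its right endpoint is the achievable upper bound of the target.

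## III. Upper bounds of the regularized measures

### A. Ranges under a prior framework

A *box* is a product of $r$ sides, each equal to $\{0\}$ or to an interval $[\alpha,\beta]$ with rational $0\le\alpha<\beta\le1$. We call a set *drawable* if it is the closure of the union of a computable sequence of boxes. The closure of any nonempty effectively open subset of the cube, such as a disc or an annulus with rational parameters, is drawable. A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals.

**Proposition 1 (ranges).** *Let $\mathcal D\subseteq[0,1]^r$ be a drawable set containing the origin. There are a number $n$, a finite list $\Sigma$ of statements, and unconditional statements $\sigma_0,\tau_1,\dots,\tau_r$ such that, under the framework*
$$\hat{\mathcal C}_\sigma=0\quad(\sigma\in\Sigma),\qquad \hat{\mathcal C}_{\sigma_0}<2/3,\tag{2}$$
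*the range of $\tau_1,\dots,\tau_r$ is exactly $\mathcal D$.*

*If the equalities in (2) are relaxed to $\hat{\mathcal C}_\sigma\le\epsilon$, the target vector stays within $C\sqrt\epsilon$ of $\mathcal D$ in the maximum norm. The constant $C$ does not depend on $\mathcal D$, $r$, $n$ or the alphabets.*

The second part has no analogue for the unregularized CMI. Since the closed entropy cone is convex, any range of CMI values that is stable under relaxation must be convex. Regularized ranges can be stable and still have holes or infinitely many components.

For upper bounds the description is exact in both directions.

**Proposition 2 (achievable upper bounds).** *A subset of $[0,1]^r$ is a trade-off region for some framework if and only if it is drawable and closed downward. In particular, the achievable upper bounds of a single regularized CMI are exactly the lower semicomputable numbers in $[0,1]$. One weak condition suffices to obtain each of them, whereas a framework with no weak condition gives the bound $0$ or $1$.*

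### B. Suprema without any constraint

We now drop the framework altogether and ask for the best constant in a linear inequality between regularized direct correlations.

**Proposition 3 (unconstrained suprema).** *A real number $\mu$ can be written as*
$$\mu=\sup_p\sum_s c_s\,\hat{\mathcal C}_s\tag{3}$$
*for some $n$ and some rational coefficients $c_s$, with $p$ ranging over all distributions of $n$ variables on finite alphabets, if and only if $\mu$ is nonnegative and lower semicomputable.*

Three consequences follow by taking for $\mu$ a lower semicomputable number that is not computable [14], such as $\sum4^{-k}$ summed over the halting programs $k$.

First, a single fixed combination of regularized measures has a supremum that no algorithm can approximate to arbitrary prescribed accuracy. It therefore has no closed form of the kind found in Ref. [1].

Second, let $\mu_d$ be the maximum of this combination over alphabets of size $d$. The numbers $\mu_d$ can be computed by a grid search and increase to $\mu$. Hence the alphabet size needed to come within $1/k$ of $\mu$ is bounded by no computable function of $k$. By contrast, the closed form $\rho(1/d)$ of Ref. [1] is within $O(\log d/d)$ of its limit.

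Third, the effect is not caused by empty cells. The measures are continuous, so the supremum over strictly positive distributions is the same.

## IV. Rigidity of small direct correlations

A simple example shows where the target values come from. Let $U$ be uniform on three symbols, let $R$ be an independent, uniformly random injection of these into four symbols, and put $U'=R(U)$. The statement $(R,U')$ has overlap $3/4$, so its regularized correlation is $\rho(3/4)\approx0.371$. Alphabets of sizes $3^b\le2^a$ give the values $\rho(3^b/2^a)$, which are dense in $[0,1]$. The task is to control the integers $a$ and $b$ exactly, however large they are, by conditions that hold only approximately.

Write $\|\cdot\|$ for total variation distance and call $\Delta_s=\|P_s-Q_s\|$ the *defect* of $s$. In the constructions we temporarily allow the statement $(A,A|C)$, written $A\Leftarrow C$. Its defect vanishes exactly when $A$ is a function of $C$. Lemma 5 removes these repeated variables at the end.

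A *group model* is a family $L_l=a+K_l$, where $a$ is uniform on a finite abelian group and the $K_l$ are subgroups. To test whether $F_1,\dots,F_m$ form a group model, we add variables $U_1,U_2,U_3$, $D_{ij}=D_{ji}$, $T$ and $H_1,\dots,H_m$. We then consider, for all $\{i,j,k\}=\{1,2,3\}$ and $l\le m$, the statements
$$(U_i,U_j),\qquad(U_i,U_j|U_k),\qquad(U_i,D_{ij}),\tag{4}$$
$$D_{ij}\Leftarrow U_iU_j,\qquad U_j\Leftarrow U_iD_{ij},\qquad D_{jk}\Leftarrow D_{ij}D_{ik},\tag{5}$$
$$T\Leftarrow D_{12}U_3,\qquad T\Leftarrow D_{23}U_1,\qquad U_2\Leftarrow TU_1U_3,\tag{6}$$
$$F_l\Leftarrow U_1,\qquad H_l\Leftarrow D_{12},\qquad H_l\Leftarrow F_lU_2,\qquad F_l\Leftarrow H_lU_2.\tag{7}$$

**Proposition 4 (rigidity).** *Every group model $F_1,\dots,F_m$ extends to variables for which (4)–(7) have defect zero. Conversely, suppose these statements have defect at most $\delta$, where $\delta>0$. Then there are a group model $L_1,\dots,L_m$, coupled with the given variables, and injective relabelings $\lambda_l$ such that*
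$$\Pr[F_l\ne\lambda_l(L_l)]\le C\delta\qquad\text{for every }l.$$
*The constant $C$ does not depend on $m$ or on the alphabets.*

For exact conditions, the emergence of a group from such configurations is known [15, 16, 8]. Recovering an exact structure from a slightly corrupted one is the idea behind linearity testing [17] and the study of partially associative operations [18]. We build the group from clusters of approximate symmetries, a device also used by Kun and Thom [19].

## V. More discussions

### A. Other regularized measures

Propositions 1 and 3 also hold for the regularized PMI under the sparse-data strategy (c) of Ref. [1], which fills an undefined $p(y|x,z)$ with $p(y|z)$ and an undefined $p(x|y,z)$ with $p(x|z)$.

To see this, note that the regularized PMI equals $\hat{\mathcal C}_s$ on unconditional statements and vanishes whenever $\hat{\mathcal C}_s$ does. It is also the distance from $P_s$ to a conditionally independent distribution, so it is at least $\hat{\mathcal C}_s/4$ by Lemma 1(ii). Our constructions use conditional statements only in $\Sigma$, so they apply with changed constants. Finally, the regularized PMI is continuous on the distributions with any fixed support, which is enough for the necessity part of Proposition 3.

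### B. The number of variables

The number of variables in our constructions depends on $\mathcal D$ or $\mu$, and we have not tried to make it small. For each $r$, however, one network already displays every drawable set. Let $\mathcal D_e$ be the set drawn by the $e$-th program. Apply Proposition 1 to the closure of $\bigcup_e\mathcal D_e\times[2^{-2e-1},2^{-2e}]$, with the origin added. Each $\mathcal D_e$ is then a slice of the resulting range.

Our frameworks are general lists of conditions and need not come from a single influence diagram. We make no claim about frameworks restricted to such diagrams, about the do-calculus measures, or about the question on Shannon entropy left open in Ref. [13].

## VI. Conclusion

With any finite number of variables and unrestricted finite alphabets, the upper bounds of the regularized CMI are limited only by its nominal scale and by the fact that they can be approached from below by a search. Numerical maximization always gives valid lower estimates, but no general procedure can certify their accuracy. It remains to find the smallest number of variables at which this happens, and the classes of influence diagrams for which computable bounds survive.

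## Appendix: Proofs and constructions for Sections III and IV

### A. Elementary facts

All constants in $O(\cdot)$ are absolute, and "small" means below a suitable absolute constant. We write $A\approx_\epsilon B$ if $\Pr[A\ne B]=O(\epsilon)$, and $A\approx B$ for $A\approx_\delta B$. Alphabets may be enlarged by unused symbols. Both $\|\cdot\|$ and $\sqrt{D_{JS}}$ are metrics [4] and do not increase under channels.

**Lemma 1 (defects).**

(i) *$D_{JS}(P\|Q)\le\|P-Q\|\le2\sqrt{D_{JS}(P\|Q)}$.*

(ii) *The map $P_s\mapsto Q_s$ is $3$-Lipschitz in either metric.*

(iii) *$\Delta(A,B|C)=\mathbb E\|p_{A|BC}-p_{A|C}\|$. Hence $\Delta(A,BB'|C)\le\Delta(A,B|C)+\Delta(A,B'|BC)$.*

(iv) *$\Delta(A,A|C)$ is the probability that two copies of $A$, independent given $C$, differ. Some function of $C$ equals $A$ except with at most this probability.*

(v) *If two independent events have a symmetric difference of probability at most $\epsilon$, their probabilities are both at most $2\epsilon$ or both at least $1-2\epsilon$.*

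**Proof.** The first inequality in (i) is in Ref. [3]. The second is Pinsker's inequality applied to the midpoint of $P$ and $Q$.

For (ii), let $d$ be either metric. Then
$$d(p_{AC}p_{B|C},\,p'_{AC}p'_{B|C})\le d(p_{AC},p'_{AC})+d(p'_Cp_{B|C},\,p'_{BC}),$$
and the last term is at most $d(p'_C,p_C)+d(p_{BC},p'_{BC})$.

Part (iii) follows from the definition and the triangle inequality. In (iv) the defect equals $1-\mathbb E\sum_ap(a|C)^2$, which is at least $1-\mathbb E\max_ap(a|C)$. In (v), if the probabilities are $x$ and $y$, then $x(1-y)+y(1-x)$ bounds both $\min(x,1-x)$ and $|x-y|$. ∎

We say that $s$ is *$\eta$-close to overlap $c$* if $P_s$ and $Q_s$ are within total variation $\eta$ of the two members of a pair with overlap $c$.

**Lemma 2 (approximate overlap).** *If $s$ is $\eta$-close to overlap $c>0$, then*
$$|\hat{\mathcal C}_s-\rho(c)|\le2\sqrt\eta,\qquad \hat{\mathcal C}_s^{\,2}\le\varphi(c)+2\eta/c.$$

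**Proof.** The first bound follows from (1), Lemma 1(i) and the triangle inequality.

For the second, write $D_{JS}(P\|Q)=\sum_xj(P(x),Q(x))$, where $j(a,b)=\frac a2\log_2\frac{2a}{a+b}+\frac b2\log_2\frac{2b}{a+b}$. The function $j$ is convex and homogeneous, hence subadditive. It satisfies $j(1,0)=j(0,1)=1/2$ and $j(1,c)=\varphi(c)-(1-c)/2$. With $w=\min(a,b/c)$, the splitting $(a,b)=w(1,c)+(a-w,0)+(0,b-cw)$ gives
$$j(a,b)\le\frac{a+b}2-\big(1-\varphi(c)\big)\min(a,b/c).$$
The sum $\sum_x\min(P(x),Q(x)/c)$ equals $1$ for a pair with overlap $c$, so it is at least $1-\eta-\eta/c$ for $(P_s,Q_s)$. Summing over $x$ proves the bound. ∎

*Group models.* Associate with $L_l=a+K_l$ the group $K_l^\perp$ of characters that are trivial on $K_l$. By duality, every finite family of subgroups of a finite abelian group arises in this way. A tuple $L_S$ is uniform on $|N_S|$ values, where $N_S=\sum_{l\in S}K_l^\perp$. Counting supports shows that $(L_i,L_j|L_S)$ has overlap $1/k$, where
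$$k=\big[\,N_{S\cup\{i\}}\cap N_{S\cup\{j\}}:N_S\,\big].\tag{8}$$
Its defect $1-1/k$ is therefore either $0$ or at least $1/2$. In particular, $L_i\Leftarrow L_S$ holds exactly when $K_i^\perp\subseteq N_S$, and variables are mutually independent exactly when the sum of their character groups is direct.

### B. Proof of Proposition 4

For the first assertion take $U_1=a$, and let $U_2,U_3$ be further independent uniform elements of the group. Put $D_{ij}=U_i-U_j$ for $i<j$, $T=U_1-U_2+U_3$ and $H_l=D_{12}+K_l$.

For the converse we may assume that $\delta$ is small. By Lemma 1, after changing each variable with probability $O(\delta)$, the $U_i$ are independent, $D_{ij}$ is a function $D_{ij}(U_i,U_j)$, and $T$ is a function of $(U_1,U_2,U_3)$. All defects remain $O(\delta)$. By (5) there are functions $\psi_{ij}$ and $\chi_i$ with
$$U_j\approx\psi_{ij}(U_i,D_{ij}),\qquad D_{jk}\approx\chi_i(D_{ij},D_{ik}).\tag{9}$$
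For a value $u$ of $U_i$, let $e(u)$ be the sum of the failure probabilities of all identities (9) given $U_i=u$, plus $\sum_{j\ne i}\|p_{D_{ij}|u}-p_{D_{ij}}\|$. Then $\mathbb E\,e(U_i)=O(\delta)$.

*(i) Transports.* Let $f_i$ denote a map of the alphabet of $U_i$ to itself. Call $(f_i,f_j)$ an *$\epsilon$-pair* if each map changes the law of its variable by at most $\epsilon$ and
$$\Pr[D_{ij}(f_iU_i,f_jU_j)\ne D_{ij}(U_i,U_j)]\le\epsilon.$$
An *$\epsilon$-symmetry* is a triple $(f_1,f_2,f_3)$ any two members of which form an $\epsilon$-pair.

For values $u,v$ of $U_i$ and $j\ne i$, define the transport
$$t_j^{uv}(x)=\psi_{ij}\big(v,D_{ij}(u,x)\big).$$
With $\epsilon=e(u)+e(v)$, we claim that
$$D_{ij}(v,t_j^{uv}U_j)\approx_\epsilon D_{ij}(u,U_j),\qquad(t_j^{uv},t_k^{uv})\text{ is an }O(\epsilon)\text{-pair}.\tag{10}$$
If $d$ has the law of $D_{ij}(v,U_j)$, then up to an error $\epsilon$ the variable $\psi_{ij}(v,d)$ has the law of $U_j$ and satisfies $D_{ij}(v,\psi_{ij}(v,d))=d$. The law of $D_{ij}(u,U_j)$ is within $\epsilon$ of that of $d$. This gives the first claim and shows that the transports change the laws by $O(\epsilon)$. The second identity of (9), used at $v$ and then at $u$, now gives
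$$D_{jk}(t_j^{uv}U_j,t_k^{uv}U_k)\approx_\epsilon\chi_i\big(D_{ij}(u,U_j),D_{ik}(u,U_k)\big)\approx_\epsilon D_{jk}(U_j,U_k),$$
which completes (10).

Conversely, let $(f_i,f_j)$ be an $\epsilon$-pair with $\epsilon\ge\delta$ small. The law of $(f_iU_i,f_jU_j)$ is within $2\epsilon$ of that of $(U_i,U_j)$, so (9) gives
$$f_jU_j\approx_\epsilon\psi_{ij}\big(f_iU_i,D_{ij}(U_i,U_j)\big)=t_j^{U_i,f_iU_i}(U_j).\tag{11}$$
By Markov's inequality, a set of values $u$ of probability greater than $0.6$ satisfies
$$e(u)+e(f_iu)=O(\delta),\qquad f_jU_j\approx_\epsilon t_j^{u,f_iu}U_j.\tag{12}$$

*(ii) Extension.* Every such $\epsilon$-pair, say $(f_1,f_2)$, extends to an $O(\epsilon)$-symmetry. Choose $u$ as in (12) and put $f_3=t_3^{u,f_1u}$. By (10), $(f_2,f_3)$ is an $O(\epsilon)$-pair.

Now apply (12) to $(f_2,f_1)$ and to $(f_2,f_3)$. The two sets of values of $U_2$ have a common element $v$. The maps $f_1$ and $f_3$ then agree with $t_1^{v,f_2v}$ and $t_3^{v,f_2v}$ except with probability $O(\epsilon)$. By (10), $(f_1,f_3)$ is an $O(\epsilon)$-pair as well.

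*(iii) The group.* Let $f,f'$ be $\epsilon$-symmetries with $\epsilon\ge\delta$. The three events $\{f_iU_i=f_i'U_i\}$ are independent, and by (11) any two of them differ with probability $O(\epsilon)$. By Lemma 1(v), their probabilities are all $O(\epsilon)$ or all $1-O(\epsilon)$.

Fix a small constant $\epsilon_0$ for which these alternatives imply "all at most $0.1$" or "all at least $0.9$". The second alternative is then an equivalence relation on the $\epsilon_0$-symmetries, and it holds as soon as one of the events has probability at least $1/2$. Let $G$ be the finite set of classes.

Fix a constant $\eta$ much smaller than $\epsilon_0$, and assume $\delta$ is much smaller than $\eta$. Call $u$ *good* if $e(u)\le\eta$. The bad values have total probability $O(\delta)$. For good values $u,v$ of $U_i$, let $\theta^{uv}\in G$ be the class of an extension of $(t_j^{uv},t_k^{uv})$.

By (12), the class of any $\epsilon_0$-symmetry $f$ equals $\theta^{u,f_1u}$ for some $u$ with $e(u)+e(f_1u)=O(\delta)$. By (10) and step (ii), *every class therefore contains an $O(\delta)$-symmetry*. This is what keeps errors from accumulating.

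The composition of two $\epsilon$-symmetries is a $4\epsilon$-symmetry. Replacing the factors by equivalent $\epsilon$-symmetries changes the composition with probability $O(\epsilon)$. Composition thus makes $G$ a monoid, in which products can be computed from any $O(\eta)$-symmetries representing the factors. The definition of the transports and (10) give
$$\theta^{uu}=1,\qquad\theta^{vw}\theta^{uv}=\theta^{uw}.$$
Every element has the form $\theta^{uv}$ and is thus invertible, so $G$ is a group.

Moreover, $\theta^{uv}=1$ implies $u=v$. Indeed, (10) then shows that $D_{ij}(u,U_j)=D_{ij}(v,U_j)$ with probability at least $0.8$. From $U_j$ and this common value, $\psi_{ji}$ returns $u$ except with probability $\eta$, and likewise returns $v$.

*(iv) Coordinates.* Fix a good value $o_i$ of each $U_i$. Put $\gamma_i(u)=\theta^{o_iu}$ for good $u$, and $\gamma_i(u)=1$ otherwise. By step (iii), $\gamma_i$ is injective on the good values.

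Let $g\in G$ be represented by an $O(\delta)$-symmetry $f$. By (11) and Markov's inequality, for all $u$ outside a set of probability $O(\delta)$, both $u$ and $f_iu$ are good and $t_j^{u,f_iu}$ agrees with $f_j$ with probability at least $1/2$. For these $u$ we have $\theta^{u,f_iu}=g$. Hence
$$\gamma_i(f_iU_i)\approx g\,\gamma_i(U_i).$$
The law of $\gamma_i(U_i)$ is thus changed by only $O(\delta)$ under each left translation. Averaging over $g$ shows that it is within $O(\delta)$ of uniform.

After relabeling by $\gamma_i$ and another change of probability $O(\delta)$, we may therefore assume that the $U_i$ are independent and uniform on $G$, and that
$$D_{ij}(gU_i,gU_j)\approx D_{ij}(U_i,U_j)\qquad\text{for each }g\in G.\tag{13}$$

By (6) and (13), multiplying $(U_1,U_2,U_3)$ on the left by $(g,g,1)$ or by $(1,h,h)$ changes $T$ with probability $O(\delta)$. These operations preserve the uniform law, so the same is true of their commutator $(1,[g,h],1)$. The last statement of (6) then gives $[g,h]U_2\approx U_2$, which forces $[g,h]=1$. So $G$ is abelian, and we write it additively.

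Averaging (13) over $g$ and using Lemma 1(iv) shows that $D_{12}$ is a function of $U_1-U_2$ except with probability $O(\delta)$.

*(v) Subgroups.* Fix $l$ and put $a=U_1$, $b=U_2$. By (7) we have $F_l\approx f(a)$ and $H_l\approx h(a-b)$ for some functions $f,h$. Given $b$, these two values determine each other except with probability $O(\delta)$. Consequently, whenever $a'$ is uniform and $(a,a')$ is independent of $b$, the events
$$\{f(a)=f(a')\}\qquad\text{and}\qquad\{h(a-b)=h(a'-b)\}\tag{14}$$
differ with probability $O(\delta)$.

First take $a'=a+t$ with $t$ fixed. The two events are independent, because $a$ and $a-b$ are. Their probabilities are therefore both $O(\delta)$ or both $1-O(\delta)$. Let $K_l$ be the set of $t$ of the second kind. It contains $0$, and a union bound together with this dichotomy shows that it is closed under addition. So $K_l$ is a subgroup. Averaging over $t\in K_l$ shows, by Lemma 1(iv), that $f(a)$ is a function of $a+K_l$ up to $O(\delta)$.

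Next take $a'$ to be a copy of $a$ that is independent of $a$ given $f(a)$. The first event in (14) is now certain, and $t=a'-a$ is independent of the uniform variable $a-b$. Hence $\Pr[t\notin K_l]=O(\delta)$. By Lemma 1(iv), $a+K_l$ is a function of $f(a)$ up to $O(\delta)$.

With $L_l=a+K_l$ we thus have $F_l\approx\alpha(L_l)$ and $L_l\approx\beta(F_l)$ for some maps $\alpha,\beta$. The map $\alpha$ is injective on $\{x:\beta(\alpha(x))=x\}$. Sending the remaining cosets to distinct unused symbols gives $\lambda_l$. ∎

### C. Three constructions

We write $|E|$ for the number of values of a uniform variable $E$.

**Lemma 3 (arithmetic).** *Let $\mathcal H\subseteq\mathbb N^k$ be computably enumerable and let $r\ge1$. There is a finite list of statements, each involving at most five variables, on a family of variables that includes $E_0,\dots,E_k,B_1,\dots,B_r$, with the following properties.*

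(i) *In any group model satisfying the list, each $|B_j|$ is a power of $3$, and $|E_i|=2^{d_i}$ for integers $d_i$. If $d_0=0$, all $d_i$ vanish. If $d_0=1$, then $(d_1,\dots,d_k)\in\mathcal H$.*

(ii) *Every element of $\mathcal H$, together with any powers of $3$, occurs in such a model with $d_0=1$ in which the $E_i$ and $B_j$ are mutually independent.*

**Proof.** *Systems of maps.* Consider finitely many unknown finite abelian groups and homomorphisms between them, including the identity maps. We allow conditions of the forms
$$h=gf,\qquad f=0,\qquad\operatorname{im}f+\operatorname{im}g=E.\tag{15}$$
We translate them into statements by von Staudt's classical method (compare Refs. [8, 9]). By (8) we may treat variables as subgroups, and we may prescribe inclusions in sums and directness of sums.

For each unknown group $E$ take three subgroups $E^1,E^2,E^3$. Require $E^1+E'^2+E''^3$ to be direct for all unknown groups $E,E',E''$, not necessarily distinct.

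If $A+A'$ is direct, a subgroup $\Gamma$ has the form $\{x-f(x):x\in A\}$ for a homomorphism $f:A\to A'$ exactly when
$$\Gamma\subseteq A+A',\qquad\Gamma\cap A'=0,\qquad A\subseteq\Gamma+A'.$$
For each unknown $f:E\to E'$ take three such graphs $f^{12},f^{23},f^{13}$, where $f^{\alpha\beta}$ goes from $E^\alpha$ to $E'^\beta$. By directness, $h^{13}\subseteq f^{12}+g^{23}$ says that the map $h^{13}$ is the composite $g^{23}f^{12}$.

Require the graphs $\mathrm{id}^{12}$ and $\mathrm{id}^{23}$ of each identity map to be graphs in the reverse direction too. They are then isomorphisms, and we use them to identify the three copies of each group. The conditions $f^{13}=\mathrm{id}^{23}f^{12}=f^{23}\mathrm{id}^{12}$ make the three versions of $f$ equal. The conditions (15) now read
$$h^{13}\subseteq f^{12}+g^{23},\qquad f^{12}\subseteq(\operatorname{dom}f)^1,\qquad E^3\subseteq f^{13}+(\operatorname{dom}f)^1+g^{23}+(\operatorname{dom}g)^2.$$
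Every group model of these statements therefore gives a solution of the system. Conversely, every solution gives a group model inside $\bigoplus_E(E^1\oplus E^2\oplus E^3)$. The variables named in the lemma will be the first copies of distinct unknown groups.

*Derived conditions.* We express $E=E'\oplus E''$ by maps satisfying
$$p'i'=\mathrm{id},\quad p''i''=\mathrm{id},\quad p'i''=0,\quad p''i'=0,\quad\operatorname{im}i'+\operatorname{im}i''=E.$$
A map between direct sums is then specified by its components. A sum $f+g$ is the composite of $x\mapsto(fx,gx)$ and $(y,z)\mapsto y+z$. We can therefore require $3\,\mathrm{id}=0$ on each $B_j$, and $2\,\mathrm{id}=0$ on all groups used below, which become vector spaces over $\mathbb F_2$. For these, injectivity and surjectivity are expressed by one-sided inverses.

*Nilpotency.* For endomorphisms $J$ of $E$ and $M$ of $E'$, let $\mathsf R(J,M)$ be the following condition. There are an injection $A:E'\to E'\oplus E$ and a surjection $B:E'\oplus E\to E'$ with
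$$AB=M\oplus J,\qquad BA=M.$$
Since $(AB)^{j+1}=AM^jB$, this implies $\operatorname{rk}M^j=\operatorname{rk}M^{j+1}+\operatorname{rk}J^{j+1}$. Summing over $j\ge0$ gives
$$\sum_{j\ge1}\operatorname{rk}J^j=\dim E'-\lim_{j\to\infty}\operatorname{rk}M^j.\tag{16}$$
In particular $J$ is nilpotent.

Conversely, let $J$ be nilpotent, and let $M$ be the direct sum of its restrictions to $\operatorname{im}J^j$ for $j\ge1$. Then $M$ is nilpotent and is isomorphic to the restriction of $M\oplus J$ to its image. Taking $A$ to be the inclusion of this image and $B=M\oplus J$ gives $\mathsf R(J,M)$.

*Numbers.* Represent a natural number $x$ by a space $E$ of dimension $x$, equipped with maps satisfying
$$\mathsf R(J,M),\qquad\mathsf R(M,M'),\qquad\operatorname{im}\iota+\operatorname{im}J=E,$$
where $\iota:E_0\to E$. If $E_0=0$, then $J$ is both surjective and nilpotent, so $E=0$. If $\dim E_0=1$, then every $x$ is possible, $J$ is a single nilpotent Jordan block, and (16) gives $\dim E'=\binom x2$.

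With $\dim E_0=1$ we can now express $x=1$ by an isomorphism with $E_0$, and $x=y+z$ by a direct sum. We express $x=yz$ by
$$\binom{y+z}2=\binom y2+\binom z2+x.$$
By the Davis–Putnam–Robinson–Matiyasevich theorem [20], every computably enumerable subset of $\mathbb N^k$ is a projection of the set of solutions in $\mathbb N$ of finitely many equations of these three forms. ∎

For variables $U,U'$ and a new variable $R$, the *comparison of $U$ with $U'$* is the list
$$(U,R),\qquad U'\Leftarrow UR,\qquad U\Leftarrow U'R.$$

**Lemma 4 (comparison).**

(i) *If $U,U'$ are independent and uniform on $N\le N'$ values, there is an $R$ for which the comparison holds exactly and $(R,U')$ has overlap $N/N'$.*

(ii) *Suppose $U,U'$ are within $\delta$ of uniform on sets $\mathcal U,\mathcal U'$ of sizes $N,N'$, and the comparison has defects at most $\delta$. Then $N'\ge(1-O(\delta))N$. If $N\le N'$, then $(R,U')$ is $O(\delta)$-close to overlap $N/N'$.*

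**Proof.** For (i), given $(U,U')$, let $R$ be a uniformly random injection subject to $R(U)=U'$. Then $R$ is independent of $U$, and given $R$ the variable $U'$ is uniform on $N$ of its $N'$ values.

For (ii), at a cost $O(\delta)$ we make $U$ exactly uniform and independent of $R$. We have $U'\approx g(U,R)$ and $U\approx f(U',R)$ for some functions $f,g$. For each value $x$ of $R$, the map $g(\cdot,x)$ injects the set
$$\mathcal U_x=\{u\in\mathcal U:\ g(u,x)\in\mathcal U',\ f(g(u,x),x)=u\}$$
into $\mathcal U'$. Since $\mathbb E|\mathcal U_R|\ge(1-O(\delta))N$, the first claim follows.

If $N\le N'$, extend these maps to injections $j_x:\mathcal U\to\mathcal U'$. The law of $(R,U')$ is within $O(\delta)$ of that of $(R,j_R(U))$. The product of its marginals is within $O(\delta)$ of $p_R$ times the uniform law on $\mathcal U'$. These two reference laws have overlap $N/N'$. ∎

Call a channel *lossless* if distinct inputs give outputs with disjoint supports. Such a channel preserves total variation distance and overlap. The next lemma replaces each variable $v$ by three variables $X_v,Y_v,Z_v$. A statement $s=(u,v|S)$ with $u,v\notin S$, where possibly $u=v$, becomes $\bar s=(X_u,Y_v|X_S)$, which has no repeated variable.

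**Lemma 5 (distinct variables).** *For any finite list $\mathcal S$ of statements, each involving at most five variables, there is a finite list $\Sigma_c$ of statements without repeated variables that has the following properties.*

(i) *If $X_v=Y_v=Z_v$ for all $v$, all defects in $\Sigma_c$ vanish.*

(ii) *If these defects are at most $\delta$, there are variables $W_v=w_v(X_v)\approx w_v'(Y_v)\approx w_v''(Z_v)$ such that, for each $s\in\mathcal S$, the pair $(P_{\bar s},Q_{\bar s})$ is within $O(\delta)$ of the image under a lossless channel of the pair $(P_s,Q_s)$ formed from the $W_v$.*

**Proof.** For each $v$, put into $\Sigma_c$ the statements
$$(X_v,Y_v|Z_v),\qquad(X_v,Z_v|Y_v),\qquad(Y_v,Z_v|X_v).\tag{17}$$
For each $s\in\mathcal S$ and each $v$ occurring in $s$, let $O$ be the tuple of all $X_u,Y_u$ with $u\ne v$ occurring in $s$. Add $(X_v,O|Y_v)$ and $(Y_v,O|X_v)$, each split by Lemma 1(iii) into at most eight statements about two single variables. Property (i) is clear.

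*The common value.* Fix $v$ and omit it from the notation. By (17) and Lemma 1(iii), each of
$$\mathbb E\|p_{Z|X}-p_{Z|Y}\|,\qquad\mathbb E\|p_{Y|X}-p_{Y|Z}\|,\qquad\mathbb E\|p_{X|Y}-p_{X|Z}\|$$
is at most $2\delta$.

We use correlated sampling [21]. There is a random map $\xi$ from distributions on a finite set to its elements such that $\xi(\pi)$ has law $\pi$ and $\Pr[\xi(\pi)\ne\xi(\pi')]\le2\|\pi-\pi'\|$. Take $\xi$ independent of all the variables, and put $w(X)=\xi(p_{Z|X})$ and $w'(Y)=\xi(p_{Z|Y})$. Averaged over $\xi$, the pair $(X,w(X))$ has the law of $(X,Z)$, and $(Y,w'(Y))$ has the law of $(Y,Z)$. Hence some fixed $\xi$ satisfies
$$\Pr[w(X)\ne w'(Y)]+\mathbb E\|p_{Y|X}-p_{Y|Z=w(X)}\|+\mathbb E\|p_{X|Y}-p_{X|Z=w'(Y)}\|\le8\delta.\tag{18}$$
Put $W=w(X)$. Since $\Delta(X,Y|Z)\le\delta$,
$$1-8\delta\le\Pr[W=w'(Y)]\le\delta+\mathbb E\max_x\Pr[W=x\,|\,Z].$$
So $W\approx w''(Z)$ for some function $w''$.

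*Resampling.* Fix $s$, and let $\Pi$ be the law of the $X_v,Y_v$ with $v$ occurring in $s$. By (18) and the added statements, redrawing one $Y_v$ from $p_{Y_v|Z_v=w_v(X_v)}$ changes $\Pi$ by $O(\delta)$. So does redrawing one $X_v$ from $p_{X_v|Z_v=w_v'(Y_v)}$.

Redraw all the $Y_v$ and then all the $X_v$. Channels contract total variation, so the law stays within $O(\delta)$ of $\Pi$ at every stage. In particular the new variables satisfy $w_v'(\tilde Y_v)\approx W_v$ and $w_v(\tilde X_v)\approx W_v$.

At a further cost $O(\delta)$ we may draw $\tilde X_v$ from $p_{X_v|Z_v=W_v}$, and replace any output that does not decode to $W_v$ by an unused symbol naming $W_v$. Now $\tilde X_v$ and $\tilde Y_v$ are obtained from $W_v$ by independent lossless channels. For these variables, the pair belonging to $\bar s$ is exactly the image of $(P_s,Q_s)$ under the product channel. Lemma 1(ii) completes the proof. ∎

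### D. Proofs of Propositions 1–3

**Proof of Proposition 1.**

*Construction.* Let $\mathcal T$ be the set of tuples $(a_j,b_j)_{j\le r}$ of natural numbers with $3^{b_j}\le2^{a_j}$ that fit one of the boxes defining $\mathcal D$. Here "fit" means that $a_j=b_j=0$ if the $j$-th side is $\{0\}$, and that $\rho(3^{b_j}/2^{a_j})$ lies in the interior of the $j$-th side otherwise. The set $\mathcal T$ is computably enumerable. Since $\log_23$ is irrational, the corresponding points $\big(\rho(3^{b_j}/2^{a_j})\big)_j$ are dense in $\mathcal D$.

Put $m_j=\lfloor b_j\log_23\rfloor$, and apply Lemma 3 to the set of tuples $(a_j,m_j,m_j+1)_{j\le r}$ arising from $\mathcal T$. Call the variables carrying these numbers $A_j,A_j',A_j''$. Form a list consisting of:

- the statements of Lemma 3;
- the test (4)–(7), with all variables of Lemma 3 as the $F_l$;
- for each $j$, the comparisons of $A_j'$ with $B_j$, of $B_j$ with $A_j''$, and of $B_j$ with $A_j$.

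Let $R_j$ be the new variable in the last comparison. Apply Lemma 5 to this list together with the statements $(E_0,E_0)$ and $(R_j,A_j)$. Let $\Sigma$ consist of $\Sigma_c$ and the barred versions of the listed statements. Let $\sigma_0$ and $\tau_j$ be the barred versions of $(E_0,E_0)$ and $(R_j,A_j)$.

*Attainability.* Take a tuple in $\mathcal T$. Lemma 3(ii), Proposition 4, Lemma 4(i) and Lemma 5(i) give a distribution with
$$\hat{\mathcal C}_\sigma=0\ \ (\sigma\in\Sigma),\qquad\hat{\mathcal C}_{\sigma_0}=\rho(1/2)<2/3,\qquad\hat{\mathcal C}_{\tau_j}=\rho(3^{b_j}/2^{a_j}).\tag{19}$$
So the range contains $\mathcal D$.

*Upper bound.* Suppose $\hat{\mathcal C}_\sigma\le\epsilon$ on $\Sigma$, with $\epsilon>0$ small. By Lemmas 1(i) and 5, the variables $W_v$ satisfy the listed statements with defects $O(\epsilon)$. Proposition 4 supplies a group model that agrees, after relabeling, with each variable of Lemma 3 except with probability $O(\epsilon)$.

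Each statement of Lemma 3 involves at most five variables, so its defect in the group model is $O(\epsilon)<1/2$. By (8) that defect is zero, and Lemma 3(i) applies. The statement $\sigma_0$ is $O(\epsilon)$-close to overlap $2^{-d_0}$. There are three cases.

(a) If $d_0=0$, then $|A_j|=1$. Lemma 4(ii) gives $|B_j|=1$, and each $\tau_j$ is $O(\epsilon)$-close to overlap $1$.

(b) If $d_0=1$, the sizes of $A_j,A_j',A_j''$ come from a tuple in $\mathcal T$. The first two comparisons give
$$(1-O(\epsilon))\,2^{m_j}\le|B_j|\le(1+O(\epsilon))\,2^{m_j+1}.$$
The endpoints have ratio less than $3$, so the only power of $3$ in this interval is $3^{b_j}$. By Lemma 4(ii), each $\tau_j$ is $O(\epsilon)$-close to overlap $3^{b_j}/2^{a_j}$.

(c) If $d_0\ge2$, Lemma 2 gives $\hat{\mathcal C}_{\sigma_0}\ge\rho(1/4)-O(\sqrt\epsilon)>0.7$.

The weak condition excludes (c). In cases (a) and (b), Lemma 2 places the target vector within $O(\sqrt\epsilon)$ of $\mathcal D$. No estimate involved more than a bounded number of variables at once, so the constant is absolute. Enlarging it covers the values of $\epsilon$ that are not small. Letting $\epsilon\to0$ shows that the range is contained in $\mathcal D$. ∎

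**Proof of Proposition 2.** A drawable set that is closed downward contains the origin, so Proposition 1 makes it a trade-off region with one weak condition.

Conversely, fix a framework. On fixed alphabets, its absence conditions are polynomial equations with rational coefficients. The points with real algebraic coordinates are dense among their solutions in the probability simplex, because the real algebraic numbers form a real closed field. The weak conditions are open, and the measures are continuous by Lemma 1(ii).

Enumerate all algebraic distributions that satisfy the equations. Whenever numerical evaluation confirms the weak conditions for one of them, list every box $\prod_j[0,t_j]$ in which each $t_j$ is either zero or a positive rational confirmed to be below $\hat{\mathcal C}_{\tau_j}$. The closure of the union of these boxes is the trade-off region, which is therefore drawable. For $r=1$, the drawable sets that are closed downward are the intervals $[0,\omega]$ with $\omega$ lower semicomputable.

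Finally, suppose there is no weak condition and some admissible $p$ has $P_\tau\ne Q_\tau$. Taking $N$ independent copies of all the variables preserves the absence conditions. The laws $P_\tau^{\otimes N}$ and $Q_\tau^{\otimes N}$ become asymptotically singular, so $\hat{\mathcal C}_\tau\to1$. ∎

**Proof of Proposition 3.**

*Necessity.* Constant variables give the value $0$, so $\mu\ge0$. By continuity, the supremum may be restricted to rational distributions, on which the measures are computable. So $\mu$ is lower semicomputable.

*Construction.* The value $\mu=0$ is obtained with zero coefficients. For $\mu>0$, choose a rational $\lambda>0$ such that
$$\omega=\rho(1/2)+\mu/\lambda\in(0.9,1).$$
The number $\omega$ is lower semicomputable. Carry out the construction of Proposition 1 for $\mathcal D=[0,\omega]$, with the single target $\tau$. We show that there is an integer $L$ such that, whenever $\epsilon>0$ and $\hat{\mathcal C}_\sigma\le\epsilon$ on $\Sigma$,
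$$\hat{\mathcal C}_\tau-\hat{\mathcal C}_{\sigma_0}\le\omega-\rho(1/2)+L\epsilon.\tag{20}$$
Together with (19), this gives
$$\sup_p\ \lambda\Big(\hat{\mathcal C}_\tau-\hat{\mathcal C}_{\sigma_0}-L\sum_{\sigma\in\Sigma}\hat{\mathcal C}_\sigma\Big)=\lambda\big(\omega-\rho(1/2)\big)=\mu.$$

By taking $L$ large we need only consider small $\epsilon$. Then one of the cases (a)–(c) above holds, since their derivation did not use the weak condition. In cases (a) and (c) the left side of (20) is at most $0.3$, while $\omega-\rho(1/2)>0.34$. It remains to treat case (b), with errors linear in $\epsilon$.

*The target.* Here $\tau$ is $O(\epsilon)$-close to an overlap $c$ with $\rho(c)\le\omega$. Thus $c\ge c_0=\rho^{-1}(\omega)>0$, and the second bound of Lemma 2 gives
$$\hat{\mathcal C}_\tau\le\omega+O(\epsilon/c_0).\tag{21}$$

*The subtracted term.* Let $X,Y,Z$ be the three variables that replace $E_0$, so that $\sigma_0=(X,Y)$. Put
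$$\mathcal A=\{(x,y):\|p_{Z|x}-p_{Z|y}\|\le1/3\}.$$
For two laws with a common marginal, the JS divergence is the average of the JS divergences of their conditionals (Lemma 1 of Ref. [1]). With our Lemma 1(i), the bounds on the statements (17) therefore give
$$\mathbb E\|p_{Z|XY}-p_{Z|X}\|^2\le4\epsilon^2,\qquad\mathbb E\|p_{Z|XY}-p_{Z|Y}\|^2\le4\epsilon^2.$$
By Markov's inequality, $P_{\sigma_0}(\mathcal A^c)=O(\epsilon^2)$.

In case (b) we also have $w(X)\approx_\epsilon w'(Y)\approx_\epsilon w''(Z)$, and the law of this common value is within $O(\epsilon)$ of a fair bit. Under the product law $Q_{\sigma_0}$, the following events thus hold together with probability at least $1/2-O(\epsilon)$:
$$w(x)\ne w'(y),\qquad\Pr[w''(Z)=w(x)\,|\,x]\ge0.9,\qquad\Pr[w''(Z)=w'(y)\,|\,y]\ge0.9.$$
They imply $(x,y)\notin\mathcal A$. Hence $Q_{\sigma_0}(\mathcal A)\le1/2+O(\epsilon)$.

Now pass both laws through the indicator of $\mathcal A$. Data processing, the triangle inequality, Lemma 1(i) and (1) give
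$$\hat{\mathcal C}_{\sigma_0}\ge\rho\big(Q_{\sigma_0}(\mathcal A)\big)-\sqrt{P_{\sigma_0}(\mathcal A^c)}\ge\rho(1/2)-O(\epsilon),$$
because $\rho$ is decreasing and is smooth near $1/2$. Together with (21), this proves (20). ∎
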